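\documentclass[a4paper,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A short proof that a small ball hypothesis forces finite dimension\\[1ex]
Une preuve courte qu'une hypothèse de petites boules impose la dimension finie}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Résumé}\\
Azaïs et Fort ont établi qu'une condition intégrale sur les probabilités de petites boules n'est possible qu'en dimension localement finie. Nous retrouvons leur théorème, avec l'exposant optimal et une constante explicite, en appliquant cette condition à une seule boule bien choisie.

\medskip
\noindent{\bf Abstract}\\
Azaïs and Fort proved that an integral condition on small ball probabilities can hold only in a space of locally finite dimension. We recover their theorem, with the optimal exponent and an explicit constant, by applying the condition to a single well-chosen ball.

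\section{The result}

Work on nonparametric estimation with functional data (see for instance \cite{BFV}, \cite{FLTV}) often relies on the hypothesis below. The variable $X$ takes its values in a space $\mathcal X$ with a semi-distance, that is, a distance allowed to vanish between distinct points. We write $B(x,h)$ for the closed ball and $\varphi_x(h)=\mathbb P(X\in B(x,h))$.

\medskip
{\it (H) For every $x\in\mathcal X$ and every $h\in(0,1]$,
\begin{equation}\label{H}
\int_0^h\varphi_x(u)\,du\ \ge\ \theta_x\,h\,\varphi_x(h)\ >\ 0,
\end{equation}
and $x\mapsto\theta_x$ has a positive lower bound near each point.}

\medskip
This is the usual condition $\int_0^1\varphi_x(ht)\,dt/\varphi_x(h)\ge\theta_x$ with its nonzero denominator cleared. Monotonicity of $\varphi_x$ gives $\theta_x\le1$.

Azaïs and Fort \cite{AF} showed that (H) makes $\mathcal X$ finite-dimensional, in the sense that a small ball around any point has finite box and Hausdorff dimensions. Their theorem is the case $A=B(x,a)$, with $a\le1/4$ small enough, of the following statement.

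\begin{thm}\label{main}
Let $A\subset\mathcal X$ be a nonempty set of diameter at most $1/2$ on which \eqref{H} holds with $\theta_x\ge\theta>0$, and put $d=1/\theta-1$. If $N$ balls of radius $h\in(0,1/2]$ centered in $A$ are pairwise disjoint, then
$$N\le\theta^{-1}h^{-d}.$$
The upper box dimension and the Hausdorff dimension of $A$ are at most $d$.
\end{thm}

\begin{proof}
Let $y$ be the center of the \emph{least probable} of the $N$ balls, and put $G=\varphi_y/\varphi_y(1)$. All the balls lie in $B(y,1)$, so $G(h)\le1/N$.

Let $r$ be the \emph{first} point of $[h,1]$ at which $G(r)\ge r^d$. It exists because $G$ is right continuous and $G(1)=1$. Applying \eqref{H} to the ball $B(y,r)$ gives
\begin{equation}\label{area}
\int_0^rG(u)\,du\ \ge\ \theta r^{d+1}=\int_0^ru^d\,du .
\end{equation}
Since $G(u)<u^d$ on $[h,r)$, this inequality survives the removal of $[h,r)$ from both integrals. Hence
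\begin{equation}\label{key}
\theta h^{d+1}\ \le\ \int_0^hG(u)\,du\ \le\ h\,G(h)\ \le\ h/N,
\end{equation}
which is the bound on $N$.

When $N$ is as large as possible, every ball $B(z,h)$ with $z\in A$ meets one of the $N$ balls. Doubling their radii therefore covers $A$ by at most $\theta^{-1}h^{-d}$ sets of diameter at most $4h$. Letting $h\to0$ bounds both dimensions by $d$.
\end{proof}

If balls are taken open, define $r$ as an infimum. Then \eqref{area} still holds, because its two sides are continuous in $r$, and nothing else changes.

\begin{rem}[Earlier proofs and credit]
The proof in \cite{AF} integrates a differential inequality for the primitive $F_y$ of $\varphi_y$, which gives $\varphi_y(h)\ge F_y(1)h^d$. It then needs a rescaling and three further estimates to make this bound uniform in $y$. The outcome is $N=O(h^{-d})$, with a constant that depends on the law of $X$ (the exponent is misprinted as $1-\theta$ in the arXiv version). Here the choice of $r$ replaces the differential inequality, and the choice of $y$ removes the uniformity step.

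A second route goes through doubling measures, whose link with conditions of this kind is noted in \cite[\S2.4.2]{SZ}. Splitting the integral in \eqref{H} at $qh$, with $q=1-\theta/2$, gives $\varphi_y(qh)\ge(\theta/2)\varphi_y(h)$. One iterates this, interpolates between the radii $q^n$, and applies the volume argument of \cite{CW}. For small $\theta$ the resulting exponent has order $\theta^{-1}\log(1/\theta)$, which is weaker than that of \cite{AF}. The proof above has no iteration and loses nothing in the exponent.

Its two devices are classical. Counting disjoint balls by their mass and then doubling the radii is standard: see \cite{CW}, \cite{AF} or \cite[Theorem 2.1]{FFK}. Looking at a first crossing point is the usual way to prove comparison theorems of Gronwall type \cite{W}. Our contribution is only to combine them so that each packing is handled by one use of \eqref{H}.
\end{rem}

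\begin{rem}[Sharpness]
The exponent $d$ is optimal, and in general the conclusion can only be local. Take the disjoint union of the tori $T_n=(\mathbb R/2\mathbb Z)^n$, $n\ge1$, each with its supremum distance, and put points of different tori at distance $2$. Spread mass $2^{-n}$ uniformly on $T_n$. For $x\in T_n$ and $h\le1$ we have $\varphi_x(h)=2^{-n}h^n$, so (H) holds with $\theta_x=1/(n+1)$. Small balls around $x$ have dimension $n=1/\theta_x-1$, while the whole union has infinite dimension.
\end{rem}

\begin{rem}[Vector spaces]
In a semi-normed real vector space the conclusion is global. Let $V$ be an $n$-dimensional subspace on which the semi-norm is a norm, and let $A=B(x,a)$, $a>0$, be as in the theorem. The set $A\cap(x+V)$ has Hausdorff dimension $n$, so $n\le d$. Thus the quotient of $\mathcal X$ by its vectors of semi-norm zero has linear dimension at most $d$.
\end{rem}

\section{Random series}

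The example that accompanies the theorem in \cite{AF} also has a short treatment. Let
$$X=\sum_{n\ge1}\alpha_nZ_ne_n,$$
where
\begin{itemize}
\item the real variables $Z_n$ are independent, centered and of unit variance, with locally bounded densities (this includes the absolutely continuous densities of \cite{AF});
\item $(e_n)$ is an orthonormal sequence in $L^2([0,1])$;
\item $\alpha_n>0$ and $\sum_n\alpha_n^2<\infty$.
\end{itemize}
Since $\mathbb E\sum_n\alpha_n^2Z_n^2<\infty$, this defines almost surely an element of $L^2([0,1])$. In \cite{AF} the center $x=0$ is handled by showing, through repeated convolution, that $\|X\|_2^2$ has a smooth density. The familiar projection on finitely many coordinates is enough, and it works at every center.

\begin{prop}
For every $x\in L^2([0,1])$ and every integer $k\ge1$,
$$\mathbb P(\|X-x\|_2\le h)=O(h^k)\qquad\text{as }h\to0 .$$
Consequently (H) fails at every point for the $L^2$ norm.
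\end{prop}

\begin{proof}
If $\|X-x\|_2\le h$, then $|\alpha_nZ_n-\langle x,e_n\rangle|\le h$ for $n=1,\dots,k$. These $k$ events are independent, and each has probability $O(h)$. This proves the estimate.

The first two inequalities in \eqref{key} use nothing about the center except \eqref{H}. If \eqref{H} held at $x$, they would give $\varphi_x(h)\ge\theta_x\varphi_x(1)\,h^{1/\theta_x-1}$ for $0<h\le1/2$, with $\varphi_x(1)>0$. This contradicts the estimate once $k>1/\theta_x-1$.
\end{proof}

\begin{rem}
When $X$ and $x$ belong to $L^p([0,1])$ with $2<p\le\infty$, both conclusions carry over to the $L^p$ norm, because an $L^p$ ball is contained in the $L^2$ ball with the same center and radius.
\end{rem}

\end{document}
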